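\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\FB}{\mathcal F_B^{[\alpha,\beta]}}
\newcommand{\M}{\mathcal M}
\newcommand{\Mloc}{\mathcal M^{\mathrm{loc}}_{\mathcal F}}
\newcommand{\R}{\mathfrak R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}

\title{Sharp rates for robust density estimation over star-shaped classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a density in a star-shaped class $\F$ from $N$ observations, of which an adversary replaces a fraction $\eps$. For densities bounded above and below, Liu and Neykov found the squared $L_2$ minimax rate under the condition $\xi(\eps)\gtrsim\eps$, where $\xi$ is the modulus of continuity of the loss in total variation. We study the problem without this condition. For every star-shaped class, bounded or not, and every seminorm loss, we determine the minimax error up to absolute constants at all confidence levels beyond an entropy threshold. For bounded classes we show that the expected squared $L_2$ risk has order
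\[
\max\{\tau^{*2}\wedge d^2,\ \xi(\eps)\},
\]
where $\tau^*$ is the local entropy radius and $d$ is the diameter. This holds for every class when $\eps$ is outside the window $\tau^{*2}\ll\eps\ll\tau^*\sqrt{\log(2+\xi(\eps)/\eps^2)}$. It holds for every $\eps$ when the class has a localization property, which all solid wavelet classes do. The window cannot be shortened. Inside it we give upper and lower bounds that are both attained, and we show that two almost isometric classes can have risks differing by a power of $N$.
\end{abstract}

\section{Introduction}

Without corruption, the difficulty of estimating a density in a bounded star-shaped class $\F$ is decided by one entropy equation. Shrotriya and Neykov \cite{SN} showed that the squared $L_2$ minimax risk has order $\tau^{*2}\wedge d^2$, where $d$ is the $L_2$ diameter and
\[
\tau^*:=\sup\{\tau: N\tau^2\le\log\Mloc(\tau,c)\}.
\]
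The local packing number $\Mloc$ is recalled in Section \ref{sec:notation}.

Liu and Neykov \cite{LN} allowed an adversary to replace a fraction $\eps\le1/3$ of the sample. Put
\[
\xi(\eps):=\sup\{\|f-g\|_2^2: f,g\in\F,\ \|f-g\|_1\le\eps\}.
\]
This has the same order as their modulus when $7/N\le\eps\le1/3$. Their bounds on the minimax risk $\R$ are
\begin{equation}\label{eq:LN}
\max\{\tau^{*2}\wedge d^2,\ \xi(\eps)\}\lesssim\R\lesssim(\tau^{*2}\vee\eps)\wedge d^2.
\end{equation}
Their main result (Theorem 2.19) identifies the rate under their Condition 1.1, which requires $\xi(\eps)\gtrsim\eps$ unless $\eps\lesssim1/N$. They ask whether the optimal rate can be reached without it. The condition is restrictive. Since $\|h\|_2^2\le\|h\|_1\|h\|_\infty$, it fails as $\eps\to0$ for H\"older balls and for every fixed finite-dimensional class.

This paper takes up their question. We treat sampling error and corruption together, through one metric.

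\begin{definition}[Density classes]
All densities are taken with respect to a probability measure $\mu$ on a set $B$. A class $\F$ is \emph{star-shaped} if it has a member $f_0$ with $(1-t)f_0+tf\in\F$ for all $f\in\F$ and $t\in[0,1]$. For $0<\alpha<\beta<\infty$, $\FB$ is the set of densities with values in $[\alpha,\beta]$.
\end{definition}

\begin{definition}[Mixed metric and its modulus]
For $\tau>0$ and $\eps\ge0$ let $\beps:=\eps\vee\tau^2$ and
\[
w(f,g):=\tau^2(f+g)+\beps|f-g|,\qquad
\rho_{\tau,\eps}(f,g)^2:=\int\frac{(f-g)^2}{w(f,g)}\,d\mu,
\]
with $0/0=0$. Given a seminorm $L$ on a vector space containing $\F$, let
\[
\omega(\tau,\eps):=\sup\{L(f-g): f,g\in\F,\ \rho_{\tau,\eps}(f,g)\le1\}.
\]
\end{definition}

\begin{definition}[Localizable class]
For $\eta\in(0,1)$, the class $\F$ is \emph{$\eta$-localizable} if the following holds. Whenever $h\in\F-\F$ and a measurable set $E$ satisfy $\|h\one_{E^c}\|_2\le\eta\|h\|_2$, some $h'\in\F-\F$ satisfies
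\[
\|h'\|_2\ge\eta\|h\|_2\qquad\text{and}\qquad\|h'\|_1\le\mu(E)^{1/2}\|h\|_2 .
\]
\end{definition}

In other words, a difference that nearly vanishes off a small set can be exchanged for one whose $L_1$ norm is as small as if it vanished there exactly. The property involves neither $N$ nor $\eps$.

\medskip
\noindent\textit{\textbf{Core Problem:}} The class $\F$ is star-shaped, and $\F$ and $\eps\in[0,1]$ are known. A sample $\tilde X_1,\dots,\tilde X_N$ is drawn i.i.d.\ from an unknown $f\in\F$. A possibly randomized adversary $\mathcal C$ sees $f$ and the sample, and changes at most $\eps N$ points. We observe the result $X_1,\dots,X_N$. We want the orders of the minimax risk and of the minimax quantile,
\begin{align*}
\R&:=\inf_{\hat f}\sup_{f,\mathcal C}\EE\|\hat f-f\|_2^2,\\
\mathfrak Q(\tau)&:=\inf\Big\{r\ge0:\ \sup_{f,\mathcal C}\PP\big(L(\hat f-f)>r\big)\le e^{-N\tau^2}\text{ for some estimator }\hat f\Big\}.
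\end{align*}

Theorem \ref{thm:quantile} shows that $\mathfrak Q(\tau)\asymp\omega(\tau,\eps)$ for every star-shaped class, once $\tau$ exceeds an entropy radius. Theorem \ref{thm:main} sharpens both sides of \eqref{eq:LN}. It gives
\begin{equation}\label{eq:rate}
\R\asymp\max\{\tau^{*2}\wedge d^2,\ \xi(\eps)\}
\end{equation}
for all bounded classes outside an explicit window of values of $\eps$, and for localizable classes at every $\eps$. For the remaining cases Theorem \ref{thm:sharp} shows that \eqref{eq:rate} can fail, that both of our bounds are attained, and that no formula stable under bounded distortion of distances can give $\R$.

\subsection{Related Literature}

The entropy approach to corrupted data under star-shaped constraints was developed for mean estimation by Prasadan and Neykov \cite{PN}. It has since been applied to heavy tails \cite{PPN}, covariance estimation \cite{OJN} and regression \cite{LiN}. The bounds in these papers are maxima of an entropy term and a term in $\eps$ alone. Theorem \ref{thm:sharp} shows that in density estimation the two sources of error can interact.

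Under Huber's contamination model, densities in smoothness classes are studied in \cite{LG,USP,ZR} and Gaussian mixtures in \cite{JG}. Moduli of continuity go back to Donoho and Liu \cite{DL88,DL91}, and the lower bound $\xi(\eps)$ comes from Chen, Gao and Ren \cite{CGR18}. Estimation in total variation \cite{Ya,CGR16} already gives an error of order $\xi(\eps)$, in probability under Huber's model, once $\eps$ exceeds a global entropy radius.

The closest work is \cite{LN}, and we know of no later one that removes its condition. Our results differ from it as follows.
\begin{enumerate}
\item The quantile rate needs no condition on $\xi$ and no bounds on the densities, and it allows any seminorm loss.
\item Our upper bound on $\R$ is never of larger order than theirs, and is polynomially smaller for H\"older classes when corruption dominates. Their Theorem 2.19 is contained in case (b) of Theorem \ref{thm:main}.
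\item We determine, including a logarithmic factor, the largest risk compatible with given bounds on $\tau^*$ and $\xi(\eps)$.
\item We compare densities by averaging a bounded score, in place of their majority vote over groups.
\end{enumerate}

Several of our tools are borrowed. Building an estimator from tests is due to Le Cam \cite{LC} and Birg\'e, and both our selection rule and the form of our entropy are taken from \cite{Bi}. Our score is a smooth analogue of Huber's clipped likelihood ratio \cite{Hu}, and is related to the bounded scores of \cite{BBS,Su}. Splitting a pair of distributions into a Hellinger part and a total variation part appears in private testing \cite{CKMSU}, and sums of $L_1$ and $L_2$ balls appear in identity testing \cite{BCG}. For robust testing of two fixed distributions, \cite{VPJ} shows that the sample complexity can jump under small changes of $\eps$. In our problem star-shapedness makes the modulus stable under such changes. Minimax quantiles and high-probability two-point bounds are studied in \cite{MVS}. The mixture calculation in Appendix \ref{app:sharp} follows Ingster's method \cite{IS}.

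\subsection{Organization}

Section \ref{sec:main} begins with the properties of the mixed metric. Lower bounds are in Section \ref{sec:lower}, the estimator in Section \ref{sec:upper}, the rates in Section \ref{sec:rate} and their sharpness in Section \ref{sec:sharp}. Section \ref{sec:disc} describes what remains open. Proofs are in the appendices.

\subsection{Notation}\label{sec:notation}

Integrals and the norms $\|\cdot\|_q$ refer to $\mu$. We write $\F-\F:=\{f-g:f,g\in\F\}$ and $[M]:=\{1,\dots,M\}$. Let $\M(r,A)$ be the largest size of a subset of $A$ whose pairwise $L_2$ distances exceed $r$, and let
\[
\Mloc(\tau,c):=\sup_{f\in\F}\M\big(\tau/c,\ \{g\in\F:\|g-f\|_2\le\tau\}\big).
\]
As in \cite{LN}, $c\ge2$ is fixed and sufficiently large in terms of $\alpha,\beta$. Constants in $\lesssim,\gtrsim,\asymp$, and those called $C$, depend only on $\alpha,\beta,c$ unless we say otherwise. In statements about subclasses of $\FB$ we take $L=\|\cdot\|_2$.

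To \emph{shrink} $f$ by $t$ is to replace it by $(1-t)f_0+tf$. Shrinking shows that $\xi(s\eps)\le s^2\xi(\eps)$ for $s\ge1$, and that $\Mloc(\tau,c)$ is non-increasing in $\tau$ \cite[Lemma 1.4]{PN}.

\section{Main Results}\label{sec:main}

The first lemma shows that, on bounded classes, the unit ball of the mixed metric behaves like the sum of an $L_2$ ball of radius $\tau$ and an $L_1$ ball of radius $\eps$. Write $\rho=\rho_{\tau,\eps}$ and $\psi(z):=z^2/(\tau^2+\beps|z|)$.

\begin{lemma}[Properties of the mixed metric]\label{lem:metric}
\leavevmode
\begin{enumerate}
\item[(a)] $\rho$ is a metric on densities, $\rho\le1/\tau$, and $\rho^2$ is jointly convex. For $f,g\in\F$ and $s\ge1$,
\begin{equation}\label{eq:scale}
L(f-g)\le(1\vee\rho(f,g)^2)\,\omega(\tau,\eps),\qquad
\omega(\tau,\eps)\le\omega(s\tau,\eps)\le s^2\omega(\tau,\eps).
\end{equation}
\item[(b)] Let $f,g\in\FB$ and $h=f-g$. Then $\rho(f,g)^2\asymp\int\psi(h)$ and
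\begin{equation}\label{eq:L2}
2\alpha\tau^2\rho(f,g)^2\le\|h\|_2^2\le3\beta\beps\,\rho(f,g)^2.
\end{equation}
If $\rho(f,g)\le1$, then $h=u+v$ with $\|u\|_2\le2\sqrt\beta\,\tau$ and $\|v\|_1\le2\eps$. Conversely, if $h=u+v$ with $\|u\|_2\lesssim\tau$ and $\|v\|_1\lesssim\eps$, then $\rho(f,g)\lesssim1$.
\end{enumerate}
\end{lemma}

\subsection{Lower Bounds}\label{sec:lower}

The adversary may leave the data unchanged, so the known bound for clean data applies.

\begin{lemma}[Entropy lower bound; \cite{SN}, and Theorem 2.19 of \cite{LN} with $\eps=0$]\label{lem:clean}
If $\F\subset\FB$ is star-shaped, then $\R\gtrsim\tau^{*2}\wedge d^2$.
\end{lemma}

In the next bound the adversary erases one part of a difference and sampling noise hides the other.

\begin{lemma}[Mixed lower bound]\label{lem:lower}
Let $\F$ be any star-shaped class, $N\tau^2\ge1$ and $0\le r<\omega(\tau,\eps)/400$. Every estimator satisfies
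\[
\sup_{f,\mathcal C}\PP\big(L(\hat f-f)>r\big)\ge\tfrac15e^{-N\tau^2/50}.
\]
\end{lemma}

\subsection{Upper Bound}\label{sec:upper}

Fix $\tau>0$. For densities $g,g'$ define the score $\phi_{g,g'}:=(g-g')/w(g,g')$. We write $g'\prec g$ if
\begin{equation}\label{eq:test}
\frac1N\sum_{i=1}^N\phi_{g,g'}(X_i)\ge\frac12\int\phi_{g,g'}\,(g+g').
\end{equation}
Since $\phi_{g',g}=-\phi_{g,g'}$, at least one of $g'\prec g$ and $g\prec g'$ holds. Since $|\phi_{g,g'}|\le1/\beps$ everywhere, the adversary moves the left side of \eqref{eq:test} by at most $2$.

\begin{lemma}[Error of one comparison]\label{lem:test}
Let $f$ be the true density, $\rho(f,g')\le1$ and $s:=\rho(g,g')\ge9$. For every adversary, $\PP(g'\prec g)\le\exp(-N\tau^2s^2/70)$.
\end{lemma}

\begin{definition}[Mixed entropy radius]
Let $m(f,s)$ be the largest size of a subset of $\{g\in\F:\rho_{\tau,\eps}(f,g)\le s\}$ whose pairwise $\rho_{\tau,\eps}$-distances exceed $1$. Put
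\[
\mathcal H(\tau,\eps):=\sup_{f\in\F}\sup_{s\ge1}\frac{\log m(f,s)}{s^2},\qquad
\tau_\eps:=\sup\{\tau>0:N\tau^2\le300(1\vee\mathcal H(\tau,\eps))\}.
\]
\end{definition}

The radius $\tau_\eps$ is finite, because $\mathcal H(\tau,\eps)=0$ for $\tau\ge1$.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are $\eps$, a number $\tau>\tau_\eps$, and the data.
\begin{enumerate}
\item Before seeing the data, fix a maximal set $\mathcal N\subset\F$ with pairwise $\rho$-distances exceeding $1$. It is finite, since $\rho\le1/\tau$ and $\mathcal H(\tau,\eps)<\infty$.
\item For $g\in\mathcal N$ compute $T(g):=\max\{\rho(g,g'):g'\in\mathcal N,\ g\prec g'\}$.
\item Return the first minimizer $\nu^*$ of $T$ in a fixed ordering of $\mathcal N$.
\end{enumerate}

\begin{theorem}[Upper bound for $\nu^*$]\label{thm:upper}
Let $\F$ be any star-shaped class and $\tau>\tau_\eps$. For every $f\in\F$ and every adversary,
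\[
\PP\big(L(\nu^*-f)>121\,\omega(\tau,\eps)\big)\le e^{-N\tau^2},\qquad
\EE L(\nu^*-f)^2\le C\omega(\tau,\eps)^2,
\]
where $C$ is an absolute constant.
\end{theorem}

The next lemma relates the new radius to $\tau^*$.

\begin{lemma}[Comparison of the two radii]\label{lem:radii}
Let $\F\subset\FB$ be star-shaped and $\tau_0:=\tau^*\vee N^{-1/2}$. Then $\tau_0\wedge d\lesssim\tau^*$ and
\begin{equation}\label{eq:radii}
\tau_\eps^2\lesssim\tau_0^2\log\big(2+\omega(\tau_\eps,\eps)/\tau_\eps\big).
\end{equation}
If $\F$ is convex, then $\tau_\eps\lesssim\tau_0$.
\end{lemma}

\subsection{Minimax Rate}\label{sec:rate}

At high confidence the lower and upper bounds match for every class.

\begin{theorem}[Minimax quantile]\label{thm:quantile}
For every star-shaped class of densities, every seminorm $L$, every $N$, every $\eps\in[0,1]$ and every $\tau>\tau_\eps$,
\[
\frac{\omega(\tau,\eps)}{400}\le\mathfrak Q(\tau)\le121\,\omega(\tau,\eps).
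\]
\end{theorem}

To treat the expected risk, we first identify the classes whose modulus separates into a sampling term and a corruption term.

\begin{lemma}[Separation of the modulus]\label{lem:loc}
Let $\F\subset\FB$ be star-shaped. If $\F$ is $\eta$-localizable, then
\begin{equation}\label{eq:sep}
\omega(\tau,\eps)\le A\big(\tau+\sqrt{\xi(\eps)}\big)\qquad\text{for all }\tau,\eps>0,
\end{equation}
with $A$ depending only on $\eta,\beta$. Conversely, \eqref{eq:sep} with $A\ge1$ implies that $\F$ is $\sqrt\alpha/(5A)$-localizable.
\end{lemma}

\begin{theorem}[Minimax rate]\label{thm:main}
Let $\F\subset\FB$ be star-shaped, $\eps\in(0,1]$ and $\Lambda:=\log(2+\xi(\eps)/\eps^2)$. If $\F$ is convex, one may take $\Lambda:=1$ instead. Then $\omega(N^{-1/2},\eps)^2\ge\xi(\eps)$ and
\begin{gather}
\max\{\tau^{*2}\wedge d^2,\ \omega(N^{-1/2},\eps)^2\}\lesssim\R\lesssim\omega(\tau_\eps,\eps)^2,\label{eq:main}\\
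\omega(\tau_\eps,\eps)^2\lesssim\min\Big\{\tau^{*2}\vee\eps,\ \ d^2,\ \ \xi(\eps)\Big(1+\frac{\tau^{*2}\Lambda}{\eps^2}\Big)\Big\}.\label{eq:explicit}
\end{gather}
Moreover,
\[
\R\asymp\max\{\tau^{*2}\wedge d^2,\ \xi(\eps)\}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\eps\gtrsim\tau^*\sqrt\Lambda$;
\item[(b)] $\eps\wedge d^2\lesssim\tau^{*2}\vee\xi(\eps)$, and in particular $\eps\lesssim\tau^{*2}$;
\item[(c)] $\F$ is $\eta$-localizable, with $N,\eps$ arbitrary and constants depending also on $\eta$.
\end{enumerate}
If $\F-\F$ spans a space of finite dimension $D$, then $\R\asymp\omega(N^{-1/2},\eps)^2$ for all $N,\eps$, with constants depending also on $D$. In all these cases Algorithm 1 with $\tau=2\tau_\eps$ attains the rate.
\end{theorem}

\begin{remark}
Condition 1.1 of \cite{LN} implies (b), because $N^{-1}\wedge d^2\lesssim\tau^{*2}$. The core problem of \cite{LN} is posed for $\eps$ fixed independently of $N$. Since $\Lambda\le1\vee\log(2+\beta/\eps)$, case (a) settles that problem for large $N$ and every class with $\tau^*\to0$.
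\end{remark}

Case (c) covers a large family of classes. Let $B=[0,1]^p$ with Lebesgue measure. Take an orthonormal tensor wavelet basis of $L_2(\mathbb R^p)$, either Haar or compactly supported and $C^1$, and let $\{e_I\}$ be its elements supported in $B$. Call a set $\Theta$ of coefficient sequences \emph{solid} if multiplying the coordinates of a member by arbitrary numbers in $[0,1]$ gives another member.

\begin{proposition}[Solid wavelet classes]\label{prop:wavelet}
If $\Theta$ is solid and $\F=\{1+\sum_I\theta_Ie_I:\theta\in\Theta\}\subset\FB$, then $\F$ is $\eta$-localizable, with $\eta$ depending only on the basis. Hence \eqref{eq:rate} holds for all $N$ and $\eps$.
\end{proposition}

\begin{remark}
This applies to Besov bodies, and to nonconvex sparse and weak-$\ell_q$ bodies, as long as they lie in $\FB$. As an example take the H\"older body $|\theta_I|\le b2^{-j(s+p/2)}$, where $j$ is the level of $I$ and $b$ is small. If $h\in\F-\F$ and $\|h\|_1\le\eps$, then $\|h\|_\infty\lesssim\sum_j(2^{-js}\wedge2^{jp}\eps)\lesssim\eps^{s/(s+p)}$. So $\xi(\eps)\lesssim\eps^{(2s+p)/(s+p)}$, and one wavelet with $2^{-j(s+p)}\asymp\eps$ gives the reverse bound. With the classical rate for clean data we obtain
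\[
\R\asymp N^{-2s/(2s+p)}\vee\eps^{(2s+p)/(s+p)},
\]
with constants depending on $s$, $b$ and the basis. The upper bound in \eqref{eq:LN} has $\eps$ as its second term.
\end{remark}

\subsection{Sharpness}\label{sec:sharp}

Cases (a) and (b) leave the window $\tau^{*2}\ll\eps\ll\tau^*\sqrt\Lambda$. The following theorem describes what can happen there.

\begin{theorem}[Behavior inside the window]\label{thm:sharp}
Let $B=[0,1]$ with Lebesgue measure, $\alpha=1/2$, $\beta=3/2$ and $\eps>0$.
\begin{enumerate}
\item[(a)] Let $\tau\ge N^{-1/2}$, $\eps^2\le x\le\eps/8$ and $\ell:=1+\lfloor\log_2(\sqrt x/\eps)\rfloor$. If $\eps\le\tau\sqrt\ell$, some star-shaped $\F\subset\FB$ satisfies
\[
\tau^*\lesssim\tau,\qquad\xi(\eps)\asymp x,\qquad\R\gtrsim\min\{\eps,\ x\ell\tau^2/\eps^2\}.
\]
\item[(b)] Let $M\ge3$ be an integer, $\delta^2:=(\log M)/N$, and $\eps\le\delta\le r\le\sqrt{\eps/8}$. There are star-shaped classes $\F_\gamma\subset\FB$, $0\le\gamma\le\delta$, each satisfying
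\[
\tau^*\asymp\delta,\qquad d\asymp r,\qquad\xi(\eps)\asymp\frac{r^2\eps^2}{\delta^2},\qquad
\omega(N^{-1/2},\eps)^2\gtrsim\frac{r^2(\eps^2+N^{-1})}{\delta^2},
\]
whose minimax risks are
\begin{equation}\label{eq:gamma}
\R(\F_\gamma)\asymp\delta^2+r^2\min\Big\{1,\frac{\eps^2+N^{-1}}{\gamma^2}\Big\}.
\end{equation}
The minimum equals $1$ at $\gamma=0$. There is a bijection $\F_0\to\F_\gamma$ that changes every $L_q$ distance, $1\le q\le\infty$, by a factor of at most $1+2\gamma/\delta$. It changes all the mixed metrics by at most an absolute factor.
\end{enumerate}
\end{theorem}

Part (a) shows that, in the window, \eqref{eq:explicit} is the best upper bound in terms of $\tau^*$ and $\xi(\eps)$. The logarithm is needed both there and in case (a) of Theorem \ref{thm:main}. In part (b), the class $\F_0$ attains the upper bound in \eqref{eq:main}, the class $\F_\delta$ attains the lower bound, and every order in between occurs.

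\begin{remark}[No stable metric formula]\label{rem:nogo}
Take $\eps=N^{-1/2}$, $r^2=\eps/8$, $M=\lceil\exp(N^{1/3})\rceil$ and $\gamma=N^{-5/12}$, with $N$ large. The classes $\F_0$ and $\F_\gamma$ are isometric up to a factor $1+O(N^{-1/12})$ in all $L_q$ norms at once. Both have $\tau^{*2}\asymp N^{-2/3}$ and $\xi(\eps)\asymp N^{-5/6}$. Yet
\[
\R(\F_0)\asymp N^{-1/2},\qquad\R(\F_\gamma)\asymp N^{-2/3}.
\]
Consider any expression that changes by a bounded factor when the $L_q$, Hellinger and mixed distances all do. It takes comparable values on these two classes. So it cannot give $\R$ for all star-shaped classes, even up to powers of $\log N$.
\end{remark}

\section{Discussion}\label{sec:disc}

At high confidence the question of \cite{LN} has a positive answer for every star-shaped class, and the rate is the mixed modulus. In expectation we have determined the rate for all bounded classes outside the window, and for localizable or finite-dimensional classes everywhere. For the other classes inside the window we do not give an exact formula for $\R$. By Remark \ref{rem:nogo}, such a formula must use more than the orders of magnitude of distances. In our examples the missing information is how well mixtures over the class can be told apart.

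Algorithm 1 uses $\eps$ and searches over a net. Adaptation to an unknown $\eps$, and efficient implementations for wavelet classes, are natural next questions.

\begin{thebibliography}{99}\small
\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.
\bibitem{Bi} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{BCG} E. Blais, C. Canonne and T. Gur. Distribution testing lower bounds via reductions from communication complexity. \emph{ACM Trans. Comput. Theory} 11, 2019.
\bibitem{CKMSU} C. Canonne, G. Kamath, A. McMillan, A. Smith and J. Ullman. The structure of optimal private tests for simple hypotheses. \emph{STOC}, 2019.
\bibitem{CGR16} M. Chen, C. Gao and Z. Ren. A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron. J. Stat.} 10, 2016.
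\bibitem{CGR18} M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 2018.
\bibitem{DL88} D. Donoho and R. Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 1988.
\bibitem{DL91} D. Donoho and R. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 1991.
\bibitem{Hu} P. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{IS} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{JG} J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.
\bibitem{LC} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 1973.
\bibitem{LiN} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.
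\bibitem{LG} H. Liu and C. Gao. Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801, 2017.
\bibitem{LN} X. Liu and M. Neykov. Robust density estimation over star-shaped density classes. arXiv:2501.10025, 2025.
\bibitem{MVS} T. Ma, K. Verchand and R. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
\bibitem{Me} Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
\bibitem{OJN} S. Ozminkowski, H. Jiang and M. Neykov. Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840, 2026.
\bibitem{PPN} T. Peng, A. Prasadan and M. Neykov. Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063, 2026.
\bibitem{PN} A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832, 2024.
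\bibitem{SN} S. Shrotriya and M. Neykov. Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.
\bibitem{Su} A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. arXiv:2011.01848, 2020.
\bibitem{Ts} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{USP} A. Uppal, S. Singh and B. P\'oczos. Robust density estimation under Besov IPM losses. \emph{NeurIPS}, 2020.
\bibitem{VPJ} S. Vallinayagam, A. Pensia and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.
\bibitem{Ya} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\bibitem{ZR} P. Zhang and Z. Ren. Adaptive minimax density estimation on $\mathbb R^d$ for Huber's contamination model. \emph{Inf. Inference} 12, 2023.
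\end{thebibliography}

\appendix

\section{Minimax Lower Bounds}

\begin{proof}[Proof of Lemma \ref{lem:metric}]
The even function $\psi$ is convex, since $\psi''(z)=2\tau^4/(\tau^2+\beps|z|)^3$. Also $\psi(2z)\le4\psi(z)$. Hence
\begin{equation}\label{eq:psi}
\psi(y+z)\le2\psi(y)+2\psi(z).
\end{equation}

(a) For $x,y\ge0$ let
\[
\varrho(x,y)^2:=\frac{(x-y)^2}{w(x,y)}=(x+y)\,\psi\Big(\frac{x-y}{x+y}\Big).
\]
This is the perspective of $\psi$ composed with a linear map. So $\varrho^2$, and with it $\rho^2$, is jointly convex.

For $x\le z$ we have $w(x,z)=(\beps+\tau^2)z-(\beps-\tau^2)x$. If $y\in[x,z]$, then $w(x,z)\ge w(x,y)\vee w(y,z)$, which gives $\varrho(x,z)\le\varrho(x,y)+\varrho(y,z)$. If $y\notin[x,z]$, then $\varrho(x,z)\le\varrho(x,y)\vee\varrho(y,z)$, because $\varrho^2$ is convex and vanishes on the diagonal. Minkowski's inequality now shows that $\rho$ is a metric. From $w(f,g)\ge2\tau^2|f-g|$ we get $\rho\le1/\tau$.

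Shrinking $f$ and $g$ by $t$ multiplies $L(f-g)$ by $t$. By convexity it multiplies $\rho^2$ by at most $t$. Taking $t=1/(1\vee\rho(f,g)^2)$ proves the first part of \eqref{eq:scale}. The second follows because $\rho_{s\tau,\eps}^2\le\rho_{\tau,\eps}^2\le s^2\rho_{s\tau,\eps}^2$.

(b) For any two densities let $h=f-g$ and $S:=\{\beps|h|>\tau^2(f+g)\}$. This set is empty unless $\eps>\tau^2$. On $S$ we have $w\le2\eps|h|$, and off $S$ we have $w\le2\tau^2(f+g)$. Thus
\begin{equation}\label{eq:split}
\int_S|h|\le2\eps\,\rho(f,g)^2,\qquad\int_{S^c}\frac{h^2}{f+g}\le2\tau^2\rho(f,g)^2.
\end{equation}
In $\FB$ we have $2\alpha\le f+g\le2\beta$ and $|h|\le\beta$. This gives $\rho^2\asymp\int\psi(h)$ and \eqref{eq:L2}. By \eqref{eq:split}, $u=h\one_{S^c}$ and $v=h\one_S$ form the stated decomposition. The converse follows from \eqref{eq:psi} and $\psi(z)\le(z^2/\tau^2)\wedge(|z|/\beps)$.
\end{proof}

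\begin{proof}[Proof of Lemma \ref{lem:lower}]
Put $n=N\tau^2$ and $t=1/200$. Choose two members of $\F$ at $\rho$-distance at most $1$ and $L$-distance above $400r$, and shrink them by $t$. We obtain $f,g\in\F$ with
\[
L(f-g)>2r,\qquad\rho(f,g)^2\le t,\qquad\|f-g\|_1\le2t.
\]
Let $S$ be as in \eqref{eq:split}. Put $F=f+(g-f)_+\one_S$ and $G=g+(f-g)_+\one_S$, so that $F=G$ on $S$. Then
\[
\|\sqrt F-\sqrt G\|_2^2\le\int_{S^c}\frac{(f-g)^2}{f+g}\le2t(\tau^2\wedge1).
\]
Let $\bar f=F/\int F$ and $\bar g=G/\int G$. Both integrals are at least $1$, so $\sqrt{\bar f}$ and $\sqrt{\bar g}$ are the projections of $\sqrt F$ and $\sqrt G$ onto the unit ball of $L_2$. Projection is a contraction, and therefore
\[
\int\sqrt{\bar f\bar g}\ge1-t(\tau^2\wedge1)\ge e^{-2t\tau^2}.
\]
Le Cam's inequality $\int p\wedge q\ge\frac12(\int\sqrt{pq})^2$ \cite[Lemma 2.3]{Ts} gives
\[
1-\mathrm{TV}(\bar f^{\otimes N},\bar g^{\otimes N})\ge\tfrac12e^{-n/50}.
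\]

If $\eps\le\tau^2$, then $\bar f=f$ and $\bar g=g$, and the adversary does nothing. Otherwise $\eps N\ge n$, and by \eqref{eq:split} we have $\bar f=(1-a)f+aq$ for a density $q$ and some $a\le2t\eps$. The adversary marks each observation independently with probability $a$. If at most $\eps N$ are marked, it replaces them by independent draws from $q$. If more are marked, it does nothing. The resulting law differs from $\bar f^{\otimes N}$ in total variation by at most
\[
\PP(\mathrm{Bin}(N,a)>\eps N)\le(ea/\eps)^{\eps N}\le(e/100)^n.
\]
The same construction applies to $g$.

No estimate is within $r$ of both $f$ and $g$. So the two error probabilities add up to at least $\frac12e^{-n/50}-2(e/100)^n$. For $n\ge1$ this is at least $\frac25e^{-n/50}$.
\end{proof}

\section{Minimax Upper Bound}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Write $\phi=\phi_{g,g'}$. Then
\[
\int\phi\,(g-g')=\int\phi^2w(g,g')=s^2,\qquad|\phi|\le1/\beps\le1/\tau^2.
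\]
In particular $\tau^2\int\phi^2g'\le s^2$. Let $b:=\int|\phi||f-g'|$. We have $w(f,g')\le2\tau^2g'+2\beps|f-g'|$, so Cauchy--Schwarz gives
\[
b^2\le\rho(f,g')^2\int\phi^2w(f,g')\le2s^2+2b.
\]
Hence $b\le2s$, and $\tau^2\int\phi^2f\le s^2+b\le2s^2$.

The threshold in \eqref{eq:test} equals $\int\phi g'+s^2/2$, which is at least $\int\phi f+s^2/2-2s$. Corruption changes the empirical mean by at most $2$. Since $s\ge9$, the event $g'\prec g$ implies
\[
\frac1N\sum_{i=1}^N\phi(\tilde X_i)-\int\phi f\ge\frac{s^2}2-2s-2\ge\frac{s^2}4.
\]
The centered summands are bounded by $2/\tau^2$ and have variance at most $2s^2/\tau^2$. By Bernstein's inequality, the probability of this event is at most
\[
\exp\Big(-\frac{Ns^4/16}{4s^2/\tau^2+s^2/(3\tau^2)}\Big)=\exp\Big(-\frac{3N\tau^2s^2}{208}\Big)\le\exp\Big(-\frac{N\tau^2s^2}{70}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
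Put $n=N\tau^2$. Since $\tau>\tau_\eps$, we have $n>300$ and $\mathcal H(\tau,\eps)<n/300$. By maximality some $g_*\in\mathcal N$ has $\rho(f,g_*)\le1$. One of $\nu^*\prec g_*$ and $g_*\prec\nu^*$ holds, so
\[
\rho(\nu^*,g_*)\le T(\nu^*)\vee T(g_*)=T(g_*).
\]
At most $e^{n(j+1)/300}$ points $g\in\mathcal N$ satisfy $j\le\rho(g,g_*)^2<j+1$. For every integer $J\ge81$, Lemma \ref{lem:test} and a union bound give
\[
\PP\big(\rho(\nu^*,f)\ge1+\sqrt J\big)\le\sum_{j\ge J}e^{n(j+1)/300-nj/70}\le\sum_{j\ge J}e^{-3nj/280}\le2e^{-3nJ/280}\le e^{-nJ/100}.
\]
With $J=100$, \eqref{eq:scale} yields the first claim. The same tail bound shows that $\EE[1\vee\rho(\nu^*,f)^4]$ is at most an absolute constant, and \eqref{eq:scale} yields the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:radii}]
The class contains a segment of length $d/3$. Thus $\Mloc(\tau,c)\ge2$ for $0<\tau\le d/3$, and $\tau^*\ge\min\{d/3,\sqrt{(\log2)/N}\}$. This proves $\tau_0\wedge d\lesssim\tau^*$.

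In this proof, balls are subsets of $\F$ with centers in $\F$. For $R>\tau_0$, monotonicity of the local entropy gives $\log\Mloc(R,c)\le N\tau_0^2$. So an $L_2$ ball of radius $R$ is covered by at most $e^{N\tau_0^2}$ balls of radius $R/c$. By iteration, for $r\ge\tau_0$ and any $R$, a ball of radius $R$ is covered by at most
\begin{equation}\label{eq:cover}
\exp\big(CN\tau_0^2\log(2+R/r)\big)
\end{equation}
balls of radius $r$.

Choose $\tau\in[\tau_\eps/2,\tau_\eps]$ with $N\tau^2\le300(1\vee\mathcal H(\tau,\eps))$, and put $r_0=\tau\sqrt{\alpha/2}$. If $r_0<2\tau_0$, both remaining claims hold. So assume $r_0\ge2\tau_0$. Let $U$ be the $\rho$-ball of radius $s\ge1$ around $f$. By \eqref{eq:scale}, it lies in an $L_2$ ball of radius $s^2\omega(\tau,\eps)$. By \eqref{eq:L2}, an $L_2$ ball of radius $r_0$ has $\rho$-diameter at most $1$. Hence \eqref{eq:cover} gives
\[
\log m(f,s)\lesssim N\tau_0^2\log\big(2+s^2\omega(\tau,\eps)/\tau\big).
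\]
Dividing by $s^2$ gives $\mathcal H(\tau,\eps)\lesssim N\tau_0^2\log(2+\omega(\tau,\eps)/\tau)$, and \eqref{eq:radii} follows.

Now let $\F$ be convex, so that $U$ is convex. Let $g_1,\dots,g_m\in U$ have pairwise $\rho$-distances above $1$. Put $\theta=1/(64s^2)$ and $U_i=(1-\theta)g_i+\theta U\subset U$. By convexity of $\rho^2$, every point of $U_i$ is within $\rho$-distance $2s\sqrt\theta=1/4$ of $g_i$. Points of different $U_i$ are therefore more than $1/2$ apart in $\rho$, and more than $r_0$ apart in $L_2$. Hence
\[
m\,\M(r_0/\theta,U)\le\M(r_0,U)\le\M(r_0/\theta,U)\exp\big(CN\tau_0^2\log(2+2/\theta)\big).
\]
For the second inequality, cover $U$ by balls of radius $r_0/\theta$ around a maximal packing, and apply \eqref{eq:cover} with $r=r_0/2$. The packing numbers are finite by \eqref{eq:cover}. Cancelling them gives $\mathcal H(\tau,\eps)\lesssim N\tau_0^2$, so $\tau_\eps\lesssim\tau_0$.
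\end{proof}

\section{Minimax Rate}

\begin{proof}[Proof of Theorem \ref{thm:quantile}]
The upper bound is Theorem \ref{thm:upper}. Since $N\tau^2>300$, we have $\frac15e^{-N\tau^2/50}>e^{-N\tau^2}$, and Lemma \ref{lem:lower} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Suppose $\F$ is $\eta$-localizable. Let $f,g\in\F$ with $\rho(f,g)\le1$, and put $h=f-g$ and $r=\|h\|_2$. We may assume $r\ge4\sqrt\beta\,\tau/\eta^2$. Write $h=u+v$ as in Lemma \ref{lem:metric}. Put $\lambda=\eta^2r^2/(4\eps)$ and $E=\{|h|>\lambda\}$. Then
\[
\int_{E^c}h^2=\int_{E^c}h(u+v)\le2\sqrt\beta\,\tau r+2\lambda\eps\le\eta^2r^2.
\]
Chebyshev's inequality gives $\mu(E)^{1/2}r\le r^2/\lambda=4\eps/\eta^2$. By localizability, $\eta^2r^2\le\xi(4\eps/\eta^2)\le16\eta^{-4}\xi(\eps)$. This proves \eqref{eq:sep}.

Conversely, assume \eqref{eq:sep} and put $\eta=\sqrt\alpha/(5A)$. Let $h=f-g$ have norm $r>0$ and satisfy $\|h\one_{E^c}\|_2\le\eta r$. Take $\tau=r/(5A)$ and $\eps=2\mu(E)^{1/2}r$. Then
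\[
\rho_{\tau,\eps}(f,g)^2\le\frac{\eta^2r^2}{2\alpha\tau^2}+\frac{\|h\one_E\|_1}{\eps}\le1.
\]
So $r\le r/5+2A\sqrt{\xi(\eps/2)}$. Since $\alpha\le1$, this gives $\sqrt{\xi(\eps/2)}\ge2r/(5A)>\eta r$, and the required $h'$ exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\xi=\xi(\eps)$ and $\omega_*=\omega(\tau_\eps,\eps)$. Since $\rho(f,g)^2\le\|f-g\|_1/\eps$, we have $\omega(\tau,\eps)^2\ge\xi$ for every $\tau$. The lower bound in \eqref{eq:main} follows from Lemma \ref{lem:clean} and from Lemma \ref{lem:lower} at $\tau=N^{-1/2}$. The upper bound follows from Theorem \ref{thm:upper} at $\tau=2\tau_\eps$ and \eqref{eq:scale}. Clearly $\omega_*\le d$.

\textbf{Case 1:} $d\le\tau_0$. Lemma \ref{lem:radii} gives $d\lesssim\tau^*$, so $\R\asymp d^2$ and \eqref{eq:rate} holds. Also $d^2\le\xi(d)\le\xi\cdot(1+d^2/\eps^2)$, so \eqref{eq:explicit} holds.

\textbf{Case 2:} $d>\tau_0$. Now $\tau_0\asymp\tau^*$. For any $b\ge0$,
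\begin{equation}\label{eq:absorb}
\omega_*\lesssim\tau_\eps+b\quad\Longrightarrow\quad\omega_*\lesssim\tau^*+b.
\end{equation}
This is clear if $\tau_\eps\le b$. Otherwise $\omega_*\lesssim\tau_\eps$, and \eqref{eq:radii} gives $\tau_\eps\lesssim\tau_0$.

By \eqref{eq:L2}, the premise of \eqref{eq:absorb} holds with $b=\sqrt\eps$. Thus $\omega_*^2\lesssim\tau^{*2}\vee\eps$. Next, the decomposition in Lemma \ref{lem:metric} and the bound $\|u\|_1\le\|u\|_2$ give
\[
\omega_*^2\le\xi\big(2\sqrt\beta\,\tau_\eps+2\eps\big)\lesssim\xi\cdot(1+\tau_\eps^2/\eps^2).
\]
If $\tau_\eps\le\eps$, this is $O(\xi)$. Otherwise $\omega_*/\tau_\eps\lesssim\sqrt\xi/\eps$, and Lemma \ref{lem:radii} gives $\tau_\eps^2\lesssim\tau^{*2}\Lambda$, also with $\Lambda=1$ in the convex case. This proves \eqref{eq:explicit}.

Claim (a) follows from the third term of \eqref{eq:explicit}, and claim (b) from the first two. Claim (c) follows from Lemma \ref{lem:loc} and \eqref{eq:absorb} with $b=\sqrt\xi$.

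Finally, suppose that $\F-\F$ spans a space $V$ of dimension $D\ge1$. The set $K=\{h\in V:\int\psi(h)\le1\}$ is a symmetric convex body in $V$. By convexity of $\psi$ and Lemma \ref{lem:metric}(b), $\rho(f,g)\le s$ with $s\ge1$ implies $f-g\in Cs^2K$, and $f-g\in K/C$ implies $\rho(f,g)\le1$. Comparing volumes gives $m(f,s)\le(1+2C^2s^2)^D$. Hence $\tau_\eps^2\lesssim D/N$, and \eqref{eq:scale} gives $\omega_*\lesssim D\,\omega(N^{-1/2},\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wavelet}]
Each $e_I$ has an associated dyadic cube $Q_I$ and is supported in the concentric dilate $KQ_I$, where $K\ge1$ depends only on the basis. Define the square function by
\[
(\mathcal Sv)^2=\sum_I\langle v,e_I\rangle^2|Q_I|^{-1}\one_{Q_I}.
\]
We use the Littlewood--Paley inequality $\|\mathcal Sv\|_{L_{3/2}(\mathbb R^p)}\le C\|v\|_{L_{3/2}(\mathbb R^p)}$. See \cite[Chapter 6]{Me}; for the Haar basis it is the dyadic martingale inequality. Constants in this proof depend only on the basis. The selection of cubes below is the one used in atomic decompositions of Hardy spaces.

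Let $h\in\F-\F$ have norm $r>0$, and let $\|h\one_{E^c}\|_2\le r/4$. Put $a=\mu(E)$ and $v=h\one_E$. H\"older's inequality gives $\int|v|^{3/2}\le r^{3/2}a^{1/4}$. For a small constant $\kappa$ put
\[
\lambda=\kappa r/\sqrt a,\qquad\Omega=\{\mathcal Sv>\lambda\}.
\]
Then $|\Omega|\le r^2/\lambda^2=a/\kappa^2$. Call $I$ \emph{heavy} if $|Q_I\cap\Omega|>|Q_I|/2$, and \emph{light} otherwise. We have
\[
\sum_{I\text{ light}}\langle v,e_I\rangle^2\le2\int_{\Omega^c}(\mathcal Sv)^2\le2\lambda^{1/2}\int_{\mathbb R^p}(\mathcal Sv)^{3/2}\le C\kappa^{1/2}r^2.
\]
Fix $\kappa$ so that this is at most $r^2/16$.

Let $h_1$ be the projection of $h$ on the heavy wavelets. Solidity gives $h_1\in\F-\F$. The light projection of $h$ has norm at most $r/4+r/4$, so $\|h_1\|_2\ge r/2$. The maximal heavy cubes are disjoint and have total volume at most $2|\Omega|$. Their $K$-dilates cover the support of $h_1$. By Cauchy--Schwarz, $\|h_1\|_1\le C_1\sqrt a\,r$ for a constant $C_1\ge2$. The function $h'=h_1/C_1$ lies in $\F-\F$, so $\F$ is $1/(2C_1)$-localizable.
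\end{proof}

\section{Sharpness}\label{app:sharp}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
One construction serves both parts. Take integers $M\ge3$ and $\ell\ge1$, and numbers $\delta,\gamma,r$ with
\begin{equation}\label{eq:par}
\eps\le\delta,\qquad0\le\gamma\le\delta,\qquad2^{\ell-1}\delta\le r\le\sqrt{\eps/8},\qquad N\delta^2\le\ell\log M.
\end{equation}
Since $r^2\le\eps/8\le r/8$, we have $\delta\le r\le1/8$.

Consider the tree with leaves $j=(j_0,\dots,j_\ell)\in\{\pm1\}\times[M]^\ell$ and nodes $j|i=(j_0,\dots,j_i)$. On $[0,1]$ choose a set $E$ of measure $\eps^2/r^2$, a Rademacher function $\sigma_*$, and a Rademacher function $\sigma_u$ for each node $u$, all mutually independent. Define
\[
v_j=\frac{r^2}{\eps}\one_E\sum_{i=0}^{\ell-1}2^{-i}\sigma_{j|i},\qquad
h_j=\delta\sigma_j+\gamma j_0\sigma_*+v_j,\qquad
\F_\gamma=\{1+th_j:t\in[0,1],\ j\text{ a leaf}\}.
\]
Then $\|v_j\|_1\le2\eps$, $\|v_j\|_\infty\le1/4$, $\|h_j\|_\infty\le1/2$ and $\int h_j=0$. So $\F_\gamma$ is a star-shaped subset of $\FB$. By orthogonality all the $h_j$ have the same norm $H\asymp r$, and thus $d\asymp r$.

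\textbf{Step 1: distances.} Let $\Delta_\gamma=th_j-t'h_{j'}$. Put $a=|t-t'|$ if $j=j'$, and $a=t\vee t'$ otherwise. Integrating against $\sigma_j$ or $\sigma_{j'}$ gives $\|\Delta_\gamma\|_1\ge a\delta$, while $\|\Delta_\gamma\|_2\le2aH$. Hence $\xi(\eps)\lesssim r^2\eps^2/\delta^2$. Since $\|h_j\|_1\le4\delta$, the difference $\eps h_j/(4\delta)$ gives the reverse bound.

Match $\F_0$ with $\F_\gamma$ through the parameters $(t,j)$. Pointwise,
\[
|\Delta_\gamma-\Delta_0|\le2a\gamma\le\frac{2\gamma}\delta\big(\|\Delta_0\|_1\wedge\|\Delta_\gamma\|_1\big).
\]
This proves the claim about $L_q$ distances. For any choice of the parameters in $\psi$, \eqref{eq:psi} and Jensen's inequality give
\[
\int\psi(\Delta_\gamma)\le2\int\psi(\Delta_0)+8\psi(\|\Delta_0\|_1)\le10\int\psi(\Delta_0).
\]
The same holds with $0$ and $\gamma$ exchanged. Lemma \ref{lem:metric}(b) now gives the claim about the mixed metrics.

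\textbf{Step 2: local entropy.} If $j$ and $j'$ first differ in coordinate $i$, then $\|h_j-h_{j'}\|_2=D_i$, where
\[
D_i^2=2\delta^2+4\gamma^2\one(i=0)+2r^2\sum_{k=i}^{\ell-1}4^{-k}.
\]
Put $D_i=0$ for $i>\ell$. The sequence is non-increasing. By \eqref{eq:par}, $D_i\lesssim2^{-i}r$ for all $i$, and $D_i\ge2^{-i}r$ for $i<\ell$. So there is an integer $k$, depending only on $c$, with $D_{i+k}\le D_i/(4c)$ for all $i$.

If $1+t'h_{j'}$ is within $R$ of $1+th_j$, then $|t-t'|H\le R$ and $t'\|h_{j'}-h_j\|_2\le2R$. Split the range of $t'$ into $O(c)$ intervals of length at most $R/(4cH)$. Fix one, with left endpoint $t''\ge0$, and let $i$ be the least index with $t''D_i\le2R$. Then $j'$ agrees with $j$ before coordinate $i$. Sort the possible $j'$ into at most $M^k$ groups according to their coordinates $i,\dots,(i+k-1)\wedge\ell$. Two points from the same interval and group are at distance at most $R/(2c)+t''D_{i+k}\le R/c$. Thus the local entropy is $O(\log M)$ at every radius, and
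\[
\tau^{*2}\lesssim(\log M)/N.
\]

\textbf{Step 3: lower bound on the risk.} Put
\[
t=\frac1{10}\min\Big\{1,\frac{\eps+N^{-1/2}}\gamma\Big\},\qquad
\gamma'=t\gamma\wedge\frac1{10\sqrt N},\qquad
p_j=1+t\delta\sigma_j+\gamma'j_0\sigma_*.
\]
Then $t\gamma-\gamma'\le\eps/10$, so $\mathrm{TV}(1+th_j,p_j)\le0.15\,\eps$. When the truth is $1+th_j$, the adversary applies a maximal coupling to each observation to turn it into a draw from $p_j$. It does nothing if this would require more than $\eps N$ changes. By Markov's inequality, the resulting law is within $0.15$ of $p_j^{\otimes N}$ in total variation.

Let $P_\pm$ be the uniform mixture of $p_j^{\otimes N}$ over the leaves with $j_0=\pm1$. For independent uniform leaves $j,j'$ of the same sign,
\begin{align*}
1+\chi^2(P_\pm\,\|\,\mu^{\otimes N})&=\EE\big(1+\gamma'^2+t^2\delta^2\one(j=j')\big)^N\\
&\le e^{1/100}\big(1+M^{-\ell}(e^{N\delta^2/100}-1)\big)\le e^{1/50}.
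\end{align*}
The last step uses $e^{y/100}-1\le e^y/100$ for $y\ge0$, and \eqref{eq:par}. Hence $\mathrm{TV}(P_\pm,\mu^{\otimes N})\le\frac12\sqrt{e^{1/50}-1}<0.08$.

The two mixtures of corrupted laws are therefore within $0.46$ of each other. Densities $1+th_j$ with opposite signs $j_0$ are at distance $tD_0\ge tr$. An estimator with error below $tr/2$ would identify the sign, so
\begin{equation}\label{eq:mix}
\R(\F_\gamma)\ge\frac{1-0.46}2\cdot\frac{t^2r^2}4\gtrsim r^2\min\Big\{1,\frac{\eps^2+N^{-1}}{\gamma^2}\Big\}.
\end{equation}

\textbf{Step 4: part (a).} Take the given $\ell$, and put
\[
\kappa=\sqrt x/\eps,\qquad M=\lceil e^{N\tau^2}\rceil,\qquad\gamma=0,\qquad
\delta^2=\ell\tau^2\wedge\frac{\eps}{8\kappa^2},\qquad r=\kappa\delta.
\]
The assumptions $\eps^2\le\ell\tau^2$ and $x\le\eps/8$ give $\delta\ge\eps$. Also $2^{\ell-1}\le\kappa$, so \eqref{eq:par} holds. Steps 1 and 2 give $\xi(\eps)\asymp x$ and $\tau^*\lesssim\tau$. By \eqref{eq:mix}, $\R\gtrsim r^2=\min\{x\ell\tau^2/\eps^2,\ \eps/8\}$.

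\textbf{Step 5: part (b).} Take $\ell=1$, so that \eqref{eq:par} holds. The $M$ densities $1+h_j/\sqrt2$ with $j_0=1$ are at mutual distance $\delta$. Thus $\tau^*\ge\delta$, and Step 2 gives $\tau^*\asymp\delta$. Lemma \ref{lem:clean} and \eqref{eq:mix} give the lower bound in \eqref{eq:gamma}.

For $t=1/(\delta\sqrt N)\le1$, the difference $th_j$ is the sum of a function with $L_2$ norm at most $2N^{-1/2}$ and one with $L_1$ norm at most $2\eps$. Lemma \ref{lem:metric} gives $\omega(N^{-1/2},\eps)\gtrsim r/(\delta\sqrt N)$. Together with $\omega^2\ge\xi$, this is the stated bound on the modulus.

It remains to prove the upper bound in \eqref{eq:gamma}. The constant estimator $1$ has risk $O(r^2)$, so let $\gamma>0$. Since $\ell=1$, the function $v_j$ depends only on $j_0$, and we call it $v_\pm$. For $z\in\mathbb R$ put $V(z)=(z\vee0)v_++((-z)\vee0)v_-$. This map is $r$-Lipschitz into $L_2$. If $f=1+th_j$ and $z=tj_0$, then
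\[
\|f-1-V(z)\|_2\le2\delta,\qquad\int\sigma_*f=\gamma z.
\]
Let $\hat z=(N\gamma)^{-1}\sum_i\sigma_*(X_i)$. Corruption changes $\hat z$ by at most $2\eps/\gamma$, so $\EE(\hat z-z)^2\le(2/N+8\eps^2)/\gamma^2$. The estimator $1+V(\hat z)$ therefore has risk $O\big(\delta^2+r^2(\eps^2+N^{-1})/\gamma^2\big)$.
\end{proof}

\end{document}
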